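# A Dichotomy for the Sample Complexity of Efficient Noise-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When running time is ignored, learning with classification noise takes a number of examples linear in $1/\varepsilon$. The polynomial-time algorithms obtained from statistical queries generally take a number quadratic in $1/\varepsilon$. Aslam and Decatur found one exception, the symmetric functions, and asked which classes can be learned efficiently from subquadratically many noisy examples. We answer this question for every class of Boolean functions with a single closure property, which we call *paddability*. The symmetric functions have this property, as does every class closed under the addition of irrelevant variables.

Call a class *nearly symmetric* if each of its functions is determined, on each Hamming slice, by a bounded number of variables. Such a class is efficiently learnable from $\tilde O(n/\varepsilon)$ noisy examples. For *every other* paddable class, we show that a polynomial-time learner using $\mathrm{poly}(n)/\varepsilon^{2-\alpha}$ examples, for any $\alpha>0$, would learn $k$-juntas on $N$ uniform bits in time $O(N^C)$ with $C$ independent of $k$. Unless juntas are this easy, no optimal exponent lies strictly between 1 and 2, and a paddable class has a subquadratic noise-tolerant learner exactly when it is efficiently agnostically learnable.

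Finally, we prove the corresponding dichotomy for relative error statistical query algorithms with no assumption. Both results rest on a structure theorem: a paddable class which is not nearly symmetric simulates either conjunctions of every size or modular sums of every length.

## 1 Introduction

This paper concerns the number of examples that a polynomial-time algorithm needs in order to learn in the PAC model [24] from noisy labels. In the *classification noise* model of Angluin and Laird [1], each label is flipped independently with probability $\eta<1/2$. Such noise costs little information. At any fixed noise rate, $O(\log|\mathcal F|/\varepsilon)$ examples suffice to learn a finite class $\mathcal F$ to error $\varepsilon$ [18]. The algorithm behind this bound minimizes disagreements with the sample, however, and this is intractable for most classes of interest.

The usual source of efficient noise-tolerant algorithms is Kearns's statistical query (SQ) model [16]. Aslam and Decatur [2] introduced *relative error* queries in order to make such algorithms economical in examples. They showed that every SQ learnable class can be learned with a sample size whose dependence on $\varepsilon$ is $\tilde O(1/\varepsilon)$, both without noise and with malicious errors. (The notation $\tilde O$ hides logarithmic factors.) With classification noise their general bound remained $\tilde O(1/\varepsilon^2)$, although they attained a linear dependence for the symmetric functions. They asked whether the same can be done for conjunctions. They also asked for a characterization of the problems on which $1/\varepsilon^2$ can be beaten, or of those on which a parameter $\rho$ of their simulation can be kept constant.

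Later work has treated particular classes. Decatur, Goldreich and Ron [9] used cryptography to construct classes for which efficient learning, with or without noise, takes many more examples than inefficient learning. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [10, 11] showed that a quadratic dependence is necessary for halfspaces when the learner is an SQ algorithm or a low-degree test. These results do not say which classes are exceptions, and those for halfspaces do not cover general algorithms.

We give a characterization which applies to all polynomial-time algorithms, whatever hypotheses they use. It covers every *paddable* class, meaning a class whose functions can be made to ignore an added pair of complementary bits. Conjunctions, decision lists, halfspaces, parities and symmetric functions are all paddable. A class is *nearly symmetric* if, for some constant $c$, each of its functions can be evaluated by reading the Hamming weight of the input and then $c$ of its bits.

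A nearly symmetric class can be learned efficiently from $O(n\log n/\varepsilon)$ examples at any fixed noise rate. Our main theorem states that no other paddable class can be learned efficiently from $\mathrm{poly}(n)/\varepsilon^{2-\alpha}$ examples, for any $\alpha>0$. Thus the example of Aslam and Decatur is essentially the only one, and their general bound has the best exponent for every other SQ learnable paddable class. It follows as well that a paddable class allows a saving of some power of $\varepsilon$ under random noise exactly when it can be learned efficiently under arbitrary label noise.

Some assumption is needed for such a theorem, since if $\mathrm P=\mathrm{NP}$ then disagreements with a conjunction can be minimized efficiently. We assume that $k$-juntas cannot be learned from uniform, noise-free examples in polynomial time with an exponent independent of $k$. The analogous hardness of sparse parities at all positive constant noise rates would serve equally well. For relative error SQ algorithms no assumption is needed, and we answer the question about $\rho$ for paddable classes unconditionally.

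The proof has a combinatorial part and an algorithmic part. In the first we use Ramsey theory to extract an infinite binary sequence from any paddable class which is not nearly symmetric. If the sequence is periodic, the class simulates sums modulo some $p$. If it is not, Folkman's theorem shows that the class simulates conjunctions of every size. Learnability has previously been classified for classes closed under composition, by means of Post's lattice [8, 5]. Paddable classes need not be closed under composition, restriction or even permutation of the variables. Our use of padding is closer to the use of neutral letters in [6].

In the second part we turn examples of a junta into noisy examples of a conjunction or of a modular sum. For modular sums we adapt the random shifts of Feldman, Gopalan, Khot and Ponnuswami [12]. For conjunctions we produce labels which are wrong, at every point, with conditional probability $O(\varepsilon)$. Once classification noise is added, these errors cannot be detected from substantially fewer than $1/\varepsilon^2$ examples. A subquadratic learner must therefore succeed despite them, and its hypothesis reveals variables of the junta. That point-dependent errors make learning hard for SQ algorithms was shown by Chen, Koehler, Moitra and Yau [7].

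## 2 Background

We first define the learning models and then state our hardness assumption.

### 2.1 Learning from Noisy Examples

A *class* is a union $\mathcal F=\bigcup_n\mathcal F_n$, where $\mathcal F_n$ is a set of functions from $\{0,1\}^n$ to $\{0,1\}$. The learner receives independent labelled examples $\langle x,\ell\rangle$, with $x$ drawn from an arbitrary unknown distribution $D$. With probability $1-\delta$ it must output an efficiently evaluable hypothesis $h$ such that $\Pr_D[h(x)\ne f(x)]\le\varepsilon$, where $f\in\mathcal F_n$ is the target. The hypothesis need not belong to $\mathcal F$.

With *classification noise*, $\ell$ differs from $f(x)$ with probability $\eta$, and the learner knows a bound $\eta\le\eta_b<1/2$. With *Massart noise* [22], this probability is an arbitrary function $\eta(x)\le\eta_b$, and the goal is unchanged. In *agnostic* learning [17] the pair $\langle x,\ell\rangle$ has an arbitrary distribution, and the goal is
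$$\Pr[h(x)\ne\ell]\le\min_{f\in\mathcal F_n}\Pr[f(x)\neq\ell]+\varepsilon .$$

A learner is *efficient* if its running time is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and, where relevant, $1/(1-2\eta_b)$. A class with a size parameter is treated by fixing a polynomial bound on the size. In all lower bounds we take $\delta=1/10$.

We call $\mathcal F$ *subquadratic* if, for some $\alpha>0$, it is efficiently learnable with classification noise from
$$\mathrm{poly}\Big(n,\frac1{1-2\eta_b}\Big)\cdot\frac1{\varepsilon^{2-\alpha}}$$
examples. We ask for a power of $\varepsilon$ because logarithmic savings are uninformative. For conjunctions, for instance, exhaustive search is efficient once $\log(1/\varepsilon)\ge n$, and in the remaining range logarithms of $1/\varepsilon$ are absorbed by $\mathrm{poly}(n)$.

### 2.2 Relative Error Statistical Queries

We follow the notation of [2]. A query $[\chi,\mu,\theta]$ consists of a predicate $\chi$ on labelled examples, a relative error $\mu\le1$ and a threshold $\theta$. Let $P_\chi=\Pr_D[\chi(x,f(x))=1]$. The oracle returns a number between $(1-\mu)P_\chi$ and $(1+\mu)P_\chi$, except that it may return $\perp$ when $P_\chi<\theta$.

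Let $P_{\chi_\oplus}$ be the probability that $\chi(x,0)\ne\chi(x,1)$, and let $\rho=\min\{1,\theta/P_{\chi_\oplus}\}$. We write $\mu_*,\theta_*,\rho_*$ for lower bounds on these parameters over all queries that an algorithm makes when it is answered validly. The algorithm is efficient if its running time, the time to evaluate its predicates, $1/\mu_*$ and $1/\theta_*$ are polynomial in $n$ and $1/\varepsilon$. A class with such an algorithm is *SQ learnable*.

We use three facts from [2].

- An estimate of $P_\chi$ with additive error $\mu\theta/3$ suffices to answer $[\chi,\mu,\theta]$ (the proof of their Theorem 1).
- An algorithm with finite query space $\mathcal Q$ can be simulated under classification noise from $\tilde O\big(\frac{\log(|\mathcal Q|/\delta)}{\mu_*^2\theta_*\rho_*(1-2\eta_b)^2}\big)$ examples (their Theorem 9).
- Every SQ learnable class is efficiently learnable with classification noise from $\mathrm{poly}(n)\cdot\tilde O\big(\frac1{\varepsilon^2(1-2\eta_b)^2}\big)$ examples (their Corollary 4).

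Since $\mu_*\theta_*=O(\varepsilon)$ for nontrivial classes, the simulation is subquadratic only if $\mu_*\rho_*\ge\varepsilon^{1-\alpha}/\mathrm{poly}(n)$ for some $\alpha>0$. It is this product which we shall study. A condition on $\rho_*$ alone says nothing, because one can estimate any $P_\chi$ by querying both $\chi$ and its negation with threshold $1/2$ and very small $\mu$.

### 2.3 The Junta Problem

A *$k$-junta* is a function $F:\{0,1\}^N\to\{0,1\}$ which depends on at most $k$ variables. The junta problem [4, 20] is to identify $F$, with probability $2/3$, from noise-free examples drawn uniformly at random.

**Junta Hypothesis.** *There is no constant $C$ such that, for every $k$, some randomized algorithm solves the $k$-junta problem in time $O(N^C)$.*

The algorithm and the constant hidden by the $O$ may depend on $k$. The best known algorithm takes time about $N^{0.6k}$ [23], and SQ algorithms need time $N^{\Omega(k)}$ [3]. Vardi [25] has derived hardness of juntas from lattice assumptions, but for growing $k$ and arbitrary distributions, so his theorem does not imply the hypothesis.

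## 3 Paddable and Nearly Symmetric Classes

In this section we define the classes to which the dichotomy applies, and we give algorithms for those on its easy side.

### 3.1 Definitions and Examples

A class $\mathcal F$ is *paddable* if for every $f\in\mathcal F_n$ and all distinct $i,j\in\{1,\dots,n+2\}$ there is an $f'\in\mathcal F_{n+2}$ such that
$$f'(x)=f(x\text{ with positions }i,j\text{ deleted})\qquad\text{whenever }x_i\ne x_j .$$
Any class closed under inserting an irrelevant variable at an arbitrary position is paddable. The symmetric functions lack that closure, but they too are paddable, since a complementary pair adds exactly 1 to the Hamming weight.

Let $H(x)$ denote the Hamming weight of $x$, and call $\{x:H(x)=s\}$ the $s$-th *slice*. Let $\mathcal S_{n,c}$ be the set of functions on $\{0,1\}^n$ which agree on each slice with some $c$-junta. The junta may change from slice to slice. Thus $\mathcal S_{n,0}$ consists of the symmetric functions, and $\mathcal S_{n,1}$ contains the function which outputs bit number $H(x)$ of $x$. A class is *nearly symmetric* if there is a constant $c$ with $\mathcal F_n\subseteq\mathcal S_{n,c}$ for all $n$.

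Some closure condition is needed for our characterization. The indicator functions of single points are not nearly symmetric, yet it is easy to minimize disagreements over them.

### 3.2 Learning Nearly Symmetric Classes

**Theorem 1** *A nearly symmetric class is efficiently agnostically learnable. It is efficiently learnable with classification noise from*
$$O\left(\frac{n\log n+\log(1/\delta)}{\varepsilon(1-2\eta_b)^2}\right)$$
*examples.*

**Proof:** There are at most $n^c2^{2^c}$ functions of $c$ out of $n$ variables. By trying all of them on each slice separately, we minimize disagreements over $\mathcal S_{n,c}$ in polynomial time. Also $\log|\mathcal S_{n,c}|=O(n\log n)$. The first claim follows from Hoeffding's inequality and a union bound. The second follows from Laird's theorem ([18]; see also [2, Theorem 8]), which states that minimizing disagreements over a finite class $\mathcal H$ containing the target succeeds with $O\big(\frac{\log(|\mathcal H|/\delta)}{\varepsilon(1-2\eta_b)^2}\big)$ examples. $\square$

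The relative error algorithm of [2] for symmetric functions also extends to these classes.

**Theorem 2** *A nearly symmetric class has an efficient relative error SQ algorithm with $\mu_*=1/2$, $\rho_*=1/3$, $\theta_*=\frac{\varepsilon}{3(n+1)}$ and $|\mathcal Q|=\mathrm{poly}(n)$.*

**Proof:** Let $\theta_0=\varepsilon/(n+1)$. For each slice $s$ and each ordered pair $g,g'$ of $c$-juntas, do the following.

1. Let $R=\{x:H(x)=s,\ g(x)\ne g'(x)\}$, and let $\hat P$ be the answer to $[x\in R,\ 1/2,\ \theta_0]$.
2. If $\hat P$ is a number at least $\theta_0/2$, ask $[x\in R\wedge\ell\ne g(x),\ 1/2,\ 2\hat P/3]$. If the answer is a positive number, eliminate $g$ on slice $s$.

On each slice the hypothesis uses any junta which was not eliminated.

A junta $g^*$ which agrees with the target on the slice is never eliminated, because its queries in Step 2 have probability 0. Suppose that $g$ errs on a subset of the slice of probability $P\ge\theta_0$, and take $g'=g^*$. Then $\hat P\ge\theta_0/2$. The second query has probability $P\ge2\hat P/3$, so its answer is positive and $g$ is eliminated. The total error is therefore at most $(n+1)\theta_0=\varepsilon$.

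The queries in Step 1 ignore the label, so they have $\rho=1$. Those in Step 2 have $P_{\chi_\oplus}=\Pr_D[R]\le2\hat P$, so they have $\rho\ge1/3$. $\square$

## 4 The Structure of Paddable Classes

We now identify what a paddable class must contain if it is not nearly symmetric.

A *substitution* replaces each variable of a function by a constant or by a literal $z_j$ or $\bar z_j$ in new variables. It is *balanced* if, for each $j$, the literals $z_j$ and $\bar z_j$ are used equally often. Let $\mathcal F^\circ$ be the set of functions obtained from members of $\mathcal F$ by balanced substitutions. A balanced substitution followed by an arbitrary one is again balanced, so $\mathcal F^\circ$ is closed under all substitutions.

Our first lemma shows that a learner for $\mathcal F$ can learn any member of $\mathcal F^\circ$ hidden among irrelevant variables.

**Lemma 1** *Let $\mathcal F$ be paddable and let $g\in\mathcal F^\circ$ have $t$ variables. There is a constant $K$ such that for every $N\geq1$ there are an $n\le KN$ and an efficiently computable map $E:\{0,1\}^N\to\{0,1\}^n$ with the following property. For all $i_1,\dots,i_t\le N$, some $f'\in\mathcal F_n$ satisfies*
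$$f'(E(w))=g(w_{i_1},\dots,w_{i_t})\qquad\text{for all }w .$$

**Proof:** Let $g$ arise from $f\in\mathcal F_K$ by a balanced substitution. Form $E(w)$ by going through the $K$ variables of $f$ in order. Where the substitution has a constant, write that constant. Where it has $z_j$, write the whole string $w$ as a block, and where it has $\bar z_j$, write the complement of $w$. This map does not depend on $i_1,\dots,i_t$.

Given these indices, mark the constants, and mark position $i_j$ in each block written for $z_j$ or $\bar z_j$. Applying $f$ to the marked positions gives $g(w_{i_1},\dots,w_{i_t})$. Since the substitution is balanced, the blocks for $z_j$ can be matched with those for $\bar z_j$. This divides the unmarked positions into pairs which always carry complementary bits. Inserting these pairs one at a time, by paddability, gives $f'$. $\square$

We call $\mathcal F$ *conjunctive* if, for every $t$, the set $\mathcal F^\circ$ contains $z_1\wedge\dots\wedge z_t$ or its negation. We call $\mathcal F$ *modular* if there are an integer $p\ge2$ and a nonconstant $G:\mathbb Z_p\to\{0,1\}$ such that $\mathcal F^\circ$ contains $G(z_1+\dots+z_t)$ for every $t$.

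**Theorem 3** *Every paddable class is nearly symmetric, conjunctive or modular.*

The proof uses two lemmas. The first relies on the following results about the $s$-th slice of $\{0,1\}^n$.

- The real functions on the slice form an orthogonal direct sum of spaces $V_j$, for $0\le j\le\min\{s,n-s\}$. The space $V_j$ is spanned by the products $\prod_{i=1}^j(x_{a_i}-x_{b_i})$ with $2j$ distinct indices (see [13]).
- There is a constant $C_0$ with the following property (Filmus and Ihringer [14]). If $d\ge1$ and $C_0^d\le s\le n-C_0^d$, then a Boolean function which agrees on the slice with a polynomial of degree at most $d$ agrees there with a $d2^{d-1}$-junta.

**Lemma 2** *If $\mathcal F$ is paddable and every member of $\mathcal F^\circ$ depends on at most $d$ variables, then $\mathcal F$ is nearly symmetric.*

**Proof:** We may assume $d\ge1$. Fix $f\in\mathcal F_n$ and a slice $s$, and let $r=\lceil C_0^d\rceil$. Padding $r$ times gives an $f'\in\mathcal F_{n+2r}$ with $f'(x,0,1,\dots,0,1)=f(x)$. We examine $f'$ on slice $s+r$, which lies in the range required by Filmus and Ihringer.

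Let $\Pi=\prod_{i=1}^j(x_{a_i}-x_{b_i})$ with $j>d$. The points of the slice at which $\Pi\ne0$ are partitioned into cubes. Each cube is obtained by fixing the other coordinates and setting $x_{a_i}=z_i$ and $x_{b_i}=\bar z_i$. On such a cube $f'$ is a member of $\mathcal F^\circ$, so it ignores some $z_i$. Flipping that $z_i$ changes the sign of $\Pi$, and hence $f'\Pi$ sums to zero over the cube.

Thus $f'$ is orthogonal to $V_j$ for every $j>d$, and so has degree at most $d$ on the slice. It therefore agrees there with a $d2^{d-1}$-junta. Fixing the padding bits shows that the same is true of $f$ on slice $s$. $\square$

The *sensitivity* of a Boolean function is the largest number, over all inputs, of single-bit changes which alter its value. Simon [21] showed that a function of sensitivity $L$ depends on at most $L4^L$ variables.

**Lemma 3** *Suppose that the members of $\mathcal F^\circ$ depend on unboundedly many variables. Then there is an infinite binary sequence $\gamma(0),\gamma(1),\dots$ with $\gamma(0)\ne\gamma(1)$ such that*
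$$\gamma(a+v_1z_1+\dots+v_tz_t)\in\mathcal F^\circ$$
*for all integers $a\ge0$ and $v_1,\dots,v_t\ge1$.*

**Proof:** By Simon's theorem the sensitivity of the members of $\mathcal F^\circ$ is unbounded. By negating some variables and fixing others, we obtain for every $L$ a function $g\in\mathcal F^\circ$ of $L$ variables whose value at each unit vector differs from its value at the zero vector.

Fix $K$, and color each set of variables by the value of $g$ on its indicator vector. If $L$ is large enough, we can apply Ramsey's theorem successively to sets of sizes $2,\dots,K$. This gives $K$ variables among which the color of a set depends only on its size. Setting the other variables to 0 leaves a symmetric function of $K$ variables whose values at weights 0 and 1 differ.

Call a word $\gamma(0)\cdots\gamma(K)$ with $K\ge1$ *admissible* if $\gamma(0)\ne\gamma(1)$ and $\gamma(z_1+\dots+z_K)\in\mathcal F^\circ$. We have found admissible words of every length. Setting variables to 0 shows that their prefixes of length at least two are admissible. By König's lemma there is an infinite sequence all of whose prefixes of length at least two are admissible. The displayed function is obtained by substitution from the prefix with $K=a+\sum_jv_j$. $\square$

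We also need Folkman's theorem (see [15]). It states that for every $t$ there is a $K$ such that, for every two-coloring of $\{1,\dots,K\}$, there are positive integers $v_1,\dots,v_t$ with sum at most $K$ whose nonempty subset sums all have the same color.

**Proof of Theorem 3:** Suppose that $\mathcal F$ is not nearly symmetric. By Lemmas 2 and 3 there is a sequence $\gamma$ as above. We separate two cases, as in the classical periodicity argument of Morse and Hedlund [19].

*Case 1: for every $K$ there are $a,b\ge0$ with $\gamma(a)\ne\gamma(b)$ and $\gamma(a+u)=\gamma(b+u)$ for $1\le u\le K$.* Given $t$, take $K$ from Folkman's theorem and color $u$ by $\gamma(a+u)$. Let $v_1,\dots,v_t$ be the resulting integers. One of $\gamma(a)$ and $\gamma(b)$ differs from the common color of their subset sums, and by symmetry we may assume it is $\gamma(a)$. The function
$$\gamma(a+v_1\bar z_1+\dots+v_t\bar z_t)$$
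belongs to $\mathcal F^\circ$. It takes one value at the all-ones input and the opposite value everywhere else. Thus $\mathcal F$ is conjunctive.

*Case 2: for some $K\ge1$, each symbol of $\gamma$ is determined by the next $K$ symbols.* Let $W_a=(\gamma(a),\dots,\gamma(a+K-1))$. Then $W_{a+1}=W_{b+1}$ implies $W_a=W_b$. Among any $2^K+1$ consecutive windows two are equal, so there is a $p$ with $1\le p\le2^K$ such that $W_a=W_{a+p}$ for infinitely many $a$. Working backward from these values gives $W_a=W_{a+p}$ for all $a$. Thus $\gamma$ has period $p$. Since $\gamma(0)\ne\gamma(1)$, it defines a nonconstant function on $\mathbb Z_p$, and $\mathcal F$ is modular. $\square$

## 5 Simulating Noisy Example Oracles from Junta Examples

In this section we show how a noise-tolerant learner for a conjunctive or modular class can be used to learn juntas. Throughout, $F$ is a nonconstant $k$-junta on $N$ variables and $S$ is its set of relevant variables. Its Fourier coefficients are
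$$\hat F(T)=\mathbf E\Big[(-1)^{F(x)}\prod_{i\in T}(-1)^{x_i}\Big].$$
They are integer multiples of $2^{-k}$, and they vanish unless $T\subseteq S$.

Call a set $T$ of at most $k$ variables *useful* if $\hat F(T')\ne0$ for some nonempty $T'\subseteq T$. Equivalently, $\mathbf E[F\mid x_T]$ is not constant. The first of the next two lemmas is essentially due to Mossel, O'Donnell and Servedio [20]. Both are proved in the appendix.

**Lemma 4** *Suppose that a procedure runs in time $R$ and, given examples of any nonconstant $k$-junta, outputs a useful set with probability at least $q$. Then the $k$-junta problem can be solved in time $\mathrm{poly}(R,N,2^k,1/q)$.*

Under a product distribution, the *influence* of a coordinate on a function is the probability that the value changes when that coordinate is redrawn.

**Lemma 5** *Fix an efficiently samplable product distribution on at most $N$ coordinates. Suppose that the coordinates in $T$ have influence at least $\iota$ on $g$ and that all others have influence 0. Given $h$ with $\Pr[h\ne g]\le\iota/20$, one can find $T$ with probability $9/10$ from $\mathrm{poly}(N,1/\iota)$ evaluations of $h$.*

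Each procedure below begins with a random guess. We analyze it when the guess is good, and we halt it at one hundred times the resulting bound on its expected running time. For fixed $k$ the procedures use finitely many members of $\mathcal F^\circ$, whose substitutions are built into the algorithm.

### 5.1 Simulation for Conjunctive Classes

Start from an assignment which satisfies $F$, and discard variables for as long as the remaining values still force $F=1$. This leaves a nonempty set $T\subseteq S$ and values $b^*\in\{0,1\}^T$. The set $T$ is useful, since $\mathbf E[F\mid x_T=b^*]=1>\mathbf E[F]$. By minimality, for each $j\in T$ there is an assignment $u^{(j)}$ to $S$ which makes $F=0$ and agrees with $b^*$ on $T\setminus\{j\}$.

The procedure chooses, uniformly at random, a number $t\le k$, a set $A$ of variables and a string $b\in\{0,1\}^N$. The guess is *good* if $t=|T|$, $A\cap S=T$ and $b_T=b^*$. This happens with probability at least $4^{-k}/k$.

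We define two distributions on $\{0,1\}^A$.

- To sample $D_0$, draw examples until one has $F(x)=0$. Then set $w_i=\omega_i\wedge[x_i=b_i]$ for $i\in A$, where the $\omega_i$ are fresh fair bits.
- Under $D_1$ the bits $w_i$ are independent, and each equals 1 with probability $1/4$.

A draw from $D_0$ takes at most $2^k$ examples in expectation. Let $\phi(w)=\bigwedge_{i\in T}w_i$ and $\kappa=4^{-k}$. Given $\varepsilon\le\kappa/40$, let $\lambda=20\varepsilon/\kappa\le1/2$. Choose a bit $B$ which is 1 with probability $\lambda$, draw $w$ from $D_B$, and let $D$ be the distribution of $w$.

We cannot compute the label $\phi(w)$, and we use $B$ in its place. The next lemma shows that this substitute is accurate at every point.

**Lemma 6** *If the guess is good, then*

1. *$\Pr[B\ne\phi(w)\mid w]\le40\varepsilon/\kappa^2$ for every $w$ in the support of $D$, and*
2. *from any $h$ with $\Pr_D[h\ne\phi]\le\varepsilon$, one can find $T$ with probability $9/10$ using $\mathrm{poly}(N,1/\kappa)$ evaluations of $h$.*

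**Proof:** If $w$ is drawn from $D_0$ and $\phi(w)=1$, then $x_T=b^*$, which contradicts $F(x)=0$. Hence $\phi(w)=1$ implies $B=1$.

Now let $\phi(w)=0$, write $z=w_T$, and choose $j\in T$ with $z_j=0$. A negative example has $x_S=u^{(j)}$ with probability at least $2^{-k}$. Independently, $\omega_T=z$ with probability at least $2^{-k}$. When both occur, the sampled bits on $T$ equal $z$. Thus $z$ has probability at least $\kappa$ under $D_0$.

The variables in $A\setminus T$ are irrelevant to $F$. Their bits therefore have the same distribution under $D_0$ and $D_1$, and in both cases they are independent of the bits on $T$. It follows that $D_0(w)\ge\kappa D_1(w)$, and so
$$\Pr[B=1\mid w]\le\frac{\lambda D_1(w)}{(1-\lambda)D_0(w)}\le\frac{2\lambda}{\kappa}=\frac{40\varepsilon}{\kappa^2}.$$

For the second claim, $D\ge\lambda D_1$ gives $\Pr_{D_1}[h\ne\phi]\le\varepsilon/\lambda=\kappa/20$. Under $D_1$, each coordinate in $T$ has influence $\frac38\cdot4^{1-t}\ge\kappa$ on $\phi$, and the others have influence 0. Lemma 5 applies. $\square$

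**Theorem 4** *Let $\mathcal F$ be paddable and conjunctive, and fix a rational $\eta\in(0,1/2)$. The Junta Hypothesis is false if $\mathcal F$ has an efficient learner which either*

1. *tolerates classification noise of rate $\eta$ using at most $M(n)/\varepsilon^{2-\alpha}$ examples, for some polynomial $M$ and some $\alpha>0$, or*
2. *tolerates Massart noise with bound $\eta$.*

**Proof:** Assume that the guess is good. Let $E:\{0,1\}^A\to\{0,1\}^n$ be the map of Lemma 1 for the conjunction of $t$ variables. If it is the negation which lies in $\mathcal F^\circ$, we use its map and negate all labels and the final hypothesis. Passing examples through $E$ makes $\phi$ a target in $\mathcal F_n$, where $n=O(N)$ for fixed $k$.

In the first case we may assume that $\alpha\le1$ and $M(n)\ge1$. Let $\varepsilon$ be the largest power of $1/2$ such that
$$\varepsilon^\alpha\le\frac{\eta\kappa^4}{6400\,M(n)} .$$
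In particular $\varepsilon\le\kappa/40$. We give the learner examples $\langle E(w),\ell\rangle$, where $\ell$ is $B$ flipped with probability $\eta$. Let $\pi(w)=\Pr[B\ne\phi(w)\mid w]$. Given $w$, the label differs from $\phi(w)$ with probability $\eta+(1-2\eta)\pi(w)$. For a true classification noise oracle this probability would be $\eta$.

The Kullback–Leibler divergence of a coin of bias $\eta+\Delta$ from a coin of bias $\eta$ is at most $\Delta^2/(\eta(1-\eta))\le2\Delta^2/\eta$. By Lemma 6, the divergence of our whole sample from a true noisy sample is therefore at most
$$\frac{M(n)}{\varepsilon^{2-\alpha}}\cdot\frac2\eta\left(\frac{40\varepsilon}{\kappa^2}\right)^2=\frac{3200\,M(n)\,\varepsilon^\alpha}{\eta\kappa^4}\le\frac12 .$$
By Pinsker's inequality the two samples are within total variation distance $1/2$. The learner thus returns an $h$ with $\Pr_D[h(E(w))\ne\phi(w)]\le\varepsilon$ with probability at least $9/10-1/2=2/5$.

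In the second case we take $\varepsilon=\eta\kappa^2/40$ and use $B$ itself as the label. By Lemma 6 this is Massart noise with bound $\eta$, so the learner returns such an $h$ with probability at least $9/10$.

In both cases Lemma 6 then yields $T$. Allowing for the time limit, the procedure succeeds with probability at least $1/3$ when the guess is good, and hence with probability at least $4^{-k}/(3k)$ overall. Both $1/\varepsilon$ and the running time are bounded by fixed polynomials in $n$, $N$ and $2^k$. Lemma 4 now solves the $k$-junta problem in time $O(N^C)$, where $C$ depends only on the learner. $\square$

Note that only labels contribute to the divergence. By the chain rule, the first case also covers learners which draw polynomially many unlabelled examples for free and choose adaptively which of them to have labelled, each at most once.

When $\mathcal F$ contains the monotone conjunctions themselves, $E$ can be the identity, and the running time is $\mathrm{poly}(N,2^k)$. This gives the following answer to the question about conjunctions in [2].

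**Corollary 1** *If the monotone conjunctions are subquadratic, then $O(\log N)$-juntas can be learned from uniform examples in polynomial time.*

### 5.2 Simulation for Modular Classes

Let $p$ and $G$ witness that $\mathcal F$ is modular. Write $\Gamma=(-1)^G$, let $\bar\Gamma$ be its mean over $\mathbb Z_p$, and let $\Gamma_0=\Gamma-\bar\Gamma$. Let $\psi(a)=[a=0]-1/p$. Both $\Gamma_0$ and $\psi$ have mean zero.

Choose a nonempty $T$ with $\hat F(T)\ne0$. The procedure guesses a number $t\le k$, a nonzero multiple $\beta$ of $2^{-k}$ in $[-1,1]$, and a coloring of the variables with the colors $0,\dots,t$. The guess is *good* if $t=|T|$, $\beta=\hat F(T)$, the variables of $T$ receive the colors $1,\dots,t$ once each, and the rest of $S$ receives color 0. This happens with probability at least $(k+1)^{-k}/(k2^{k+1})$. Let $A$ be the set of variables of nonzero color.

From one example of $F$, with $\xi_i=(-1)^{x_i}$ and $y=(-1)^{F(x)}$, we form a pair $\langle v,\ell\rangle$ as follows.

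1. Independently for each $i\in A$, draw $u_i\in\mathbb Z_p$ with $\Pr[u_i=a]=(1+\xi_i\psi(a))/p$.
2. Draw $s_1,\dots,s_t\in\mathbb Z_p$ uniformly and independently. For each $i\in A$ of color $j$, set $v_i=u_i+s_j$.
3. Draw $\ell\in\{-1,1\}$ with mean
$$\tfrac14\Big(\mathrm{sign}(\beta)\,y\,\Gamma_0(s_1+\dots+s_t)+|\beta|\,p^{-t}\,\bar\Gamma\Big).$$

The last quantity has absolute value at most $3/4$, so Step 3 is well defined.

**Lemma 7** *If the guess is good, then $v$ is uniform on $\mathbb Z_p^A$ and*
$$\mathbf E[\ell\mid v]=\frac{|\beta|}{4p^t}\,\Gamma\Big(\sum_{i\in T}v_i\Big).$$

**Proof:** The pairs $(\xi_i,u_i)$ are independent, each $u_i$ is uniform, and $\mathbf E[\xi_i\mid u_i]=\psi(u_i)$. Hence $v$ is uniform and independent of $s$. Number the variables of $T$ by their colors. Since $A\cap S=T$, the Fourier expansion of $y$ gives
$$\mathbf E[y\mid v,s]=\sum_{R\subseteq T}\hat F(R)\prod_{j\in R}\psi(v_j-s_j).$$

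Multiply by $\Gamma_0(s_1+\dots+s_t)$ and average over $s$. A term with $R\ne T$ vanishes when we average over an $s_j$ with $j\notin R$. For the term $R=T$ we use the identity
$$\mathbf E_{s_j}\big[\psi(v_j-s_j)\,\Gamma_0(a+s_j)\big]=\frac1p\,\Gamma_0(a+v_j),$$
which holds for every $a$ because $\Gamma_0$ has mean zero. Applying it $t$ times gives
$$\mathbf E\big[y\,\Gamma_0(s_1+\dots+s_t)\mid v\big]=\beta\,p^{-t}\,\Gamma_0(v_1+\dots+v_t).$$
The lemma follows from Step 3 and $\Gamma_0+\bar\Gamma=\Gamma$. $\square$

**Theorem 5** *If a paddable modular class is efficiently learnable with classification noise, from any polynomial number of examples, then the Junta Hypothesis is false.*

**Proof:** Assume that the guess is good. By Lemma 7, the pairs $\langle v,\ell\rangle$ are examples of $G(\sum_{i\in T}v_i)$, with labels written as signs, and with classification noise whose rate satisfies $1-2\eta=|\beta|/(4p^t)$.

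Write each $v_i$ in unary using $p-1$ bits. The target is then $G$ applied to the sum of $t(p-1)$ of these bits, and Lemma 1 makes it a member of $\mathcal F_n$ with $n=O(N)$. We run the learner with $\varepsilon=1/(20p)$ and $\eta_b=\eta$.

Since $G$ is nonconstant, each coordinate $v_i$ with $i\in T$ has influence at least $2\cdot\frac1p\cdot\frac{p-1}p\ge\frac1p$ on the target. The other coordinates have influence 0. Lemma 5 recovers the useful set $T$. For fixed $k$, both $1-2\eta$ and the success probability are bounded below by positive constants. Lemma 4 therefore gives running time $O(N^C)$ with $C$ independent of $k$. $\square$

### 5.3 Simulation from Noisy Junta Examples

Both simulations tolerate a small constant rate of noise in the junta examples.

**Theorem 6** *Suppose that a learner as in Theorem 4 or Theorem 5 exists. Then there is a constant $C$ such that, for every $k$ and some $\nu=\nu(k)>0$, the $k$-junta problem with classification noise of rate $\nu$ can be solved in time $O(N^C)$.*

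**Proof:** We shall take $\nu\le1/4$. Noise multiplies every Fourier coefficient by the known factor $1-2\nu$. The proof of Lemma 4 is otherwise unaffected, and in Section 5.2 we need only replace $\beta$ by $(1-2\nu)\beta$.

In Section 5.1, define $D_0$ using examples whose reported label is 0. Such a label has probability at least $2^{-k-1}$. Every pattern on $T$ other than all ones now has probability at least $4^{-k}/2$ under $D_0$. The all-ones pattern has at most $2^{k+1}\nu$ times its probability under $D_1$.

Let $r=\lceil(\log_2N)/k\rceil$. Replace each of $D_0$ and $D_1$ by the distribution of the coordinatewise AND of $r$ independent draws, and set $\kappa=(4^{-k}/2)^r$. As before, $D_0(w)\ge\kappa D_1(w)$ when $\phi(w)=0$. The coordinates in $T$ have influence at least $4^{-rt}\ge\kappa$ under $D_1$. When $\phi(w)=1$ we have
$$\Pr[B=0\mid w]\le\frac{D_0(w)}{\lambda D_1(w)}\le\frac{(2^{k+1}\nu)^r}{\lambda}.$$

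Since $1/\kappa\le8^kN^3$, the choices of $\varepsilon$ in Theorem 4 satisfy $1/\varepsilon=O(N^{C_1})$ for an integer $C_1$ independent of $k$. Choose $\nu$ so that $2^{k+1}\nu=2^{-k(2C_1+1)}$. Then $(2^{k+1}\nu)^r\le N^{-2C_1-1}\le\varepsilon^2$ for large $N$, and the displayed probability is at most $\varepsilon$. Thus Lemma 6 still holds, and the proof of Theorem 4 applies. $\square$

Parities are juntas. Wherever we assume the Junta Hypothesis below, it would therefore suffice to assume that there is no $C$ such that, for every $k$, parities of $k$ variables can be learned in time $O(N^C)$ at some positive constant noise rate.

## 6 General Bounds on the Sample Complexity of Noise-Tolerant Learning

Combining the structure theorem with the two simulations gives our main result.

**Theorem 7** *Assume the Junta Hypothesis. For every paddable class $\mathcal F$ the following are equivalent.*

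1. *$\mathcal F$ is nearly symmetric.*
2. *$\mathcal F$ is efficiently learnable with classification noise from $O\big(\frac{n\log n+\log(1/\delta)}{\varepsilon(1-2\eta_b)^2}\big)$ examples.*
3. *$\mathcal F$ is subquadratic.*
4. *$\mathcal F$ is efficiently learnable with Massart noise.*
5. *$\mathcal F$ is efficiently agnostically learnable.*

**Proof:** By Theorem 1, (1) implies (2) and (5). Clearly (2) implies (3). Under Massart noise,
$$\Pr[h(x)\ne\ell]-\Pr[f(x)\ne\ell]\ge(1-2\eta_b)\Pr_D[h(x)\ne f(x)],$$
so (5) implies (4).

If (1) fails, then by Theorem 3 the class is conjunctive or modular. In the first case Theorem 4 excludes (3) and (4). In the second case Theorem 5 excludes them, since classification noise is a special case of Massart noise. $\square$

We next remove the assumption for relative error SQ algorithms. We use the standard lower bound for parities [16, 3] in the following form, which is proved in the appendix.

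**Lemma 8** *Let $F$ be the parity of a uniformly random set $S$ of $k$ variables. Consider a randomized algorithm, with unlimited running time, which asks for the expectations of at most $q$ functions from labelled examples to $[-1,1]$, each within additive error $\tau$. There is a valid way of answering under which it outputs $S$ with probability at most $(q/\tau^2+1)/\binom Nk$.*

**Theorem 8** *For every paddable class $\mathcal F$ the following are equivalent.*

1. *$\mathcal F$ is nearly symmetric.*
2. *$\mathcal F$ has an efficient relative error SQ algorithm with $\mu_*=\Omega(1)$, $\rho_*=\Omega(1)$ and $\theta_*=\Omega(\varepsilon/n)$.*
3. *$\mathcal F$ has an efficient relative error SQ algorithm with $\mu_*\rho_*\ge\varepsilon^{1-\alpha}/M(n)$, for some polynomial $M$ and some $\alpha>0$.*

*Moreover, no paddable modular class is SQ learnable.*

**Proof:** Theorem 2 shows that (1) implies (2), and (2) implies (3). By Theorem 3, it remains to rule out an efficient SQ algorithm for a modular class, and an algorithm as in (3) for a conjunctive class. In each case we run the corresponding procedure of Section 5.1 or 5.2, with $F$ the parity of $S$ and with the SQ algorithm as the learner. For a parity, both procedures have $T=S$. We show how to answer the learner's queries, when the guess is good, from expectations over examples of $F$. We regard each query as composed with the encoding of examples and labels.

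In the modular case, write a query as $\chi_0(v)+\ell\chi_1(v)$, with labels in $\{-1,1\}$. By Lemma 7 its noise-free probability is
$$P_\chi=\mathbf E[\chi_0(v)]+\frac{\mathbf E[\ell\chi_1(v)]}{1-2\eta}.$$
The first term does not depend on $F$. The numerator of the second is the expectation of a $[-1,1]$-valued function of one example of $F$. Requesting it within $(1-2\eta)\mu\theta/3$ lets us answer the query.

In the conjunctive case, assume that $\alpha\le1$ and $M(n)\ge1$, and let $\varepsilon$ be the largest power of $1/2$ with $\varepsilon^\alpha\le\kappa^2/(240M(n))$. Then $\varepsilon\le\kappa/40$ and $\mu_*\rho_*\ge240\varepsilon/\kappa^2$. Suppose inductively that all earlier answers were valid, so that the next query has $P_{\chi_\oplus}\le\theta/\rho_*$. Replacing $\phi(w)$ by $B$ can affect $\chi$ only at points where $\chi$ depends on the label. By Lemma 6,
$$\big|P_\chi-\Pr[\chi(w,B)=1]\big|\le\frac{40\varepsilon}{\kappa^2}\,P_{\chi_\oplus}\le\frac{40\varepsilon\theta}{\kappa^2\rho_*}\le\frac{\mu\theta}6 .$$
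Furthermore,
$$\Pr[\chi(w,B)=1]=\lambda\,\mathbf E_{D_1}[\chi(w,1)]+(1-\lambda)\,\mathbf E_{D_0}[\chi(w,0)].$$
The first expectation does not depend on $F$. Exactly half of the examples of a parity are negative, so the second is twice the expectation of a $[0,1]$-valued function of one example. Requesting the latter within $\mu\theta/12$ determines $P_\chi$ within $\mu\theta/3$, and we can answer the query.

In both cases we find $S$ with probability at least a positive constant depending on $k$. The number of requests and the inverse of their additive error are $O(N^C)$, with $C$ independent of $k$. For $k>3C$ and large $N$ this contradicts Lemma 8. $\square$

We close with two consequences. The first determines the exponent of $1/\varepsilon$ for every SQ learnable paddable class.

**Corollary 2** *Assume the Junta Hypothesis. Let $\mathcal F$ be paddable and SQ learnable, and fix any rational noise rate in $(0,1/2)$. If $\mathcal F$ is nearly symmetric, then $\tilde O(n/\varepsilon)$ examples suffice for efficient learning. Otherwise $\mathrm{poly}(n)\cdot\tilde O(1/\varepsilon^2)$ examples suffice, and $\mathrm{poly}(n)/\varepsilon^{2-\alpha}$ examples do not, for any $\alpha>0$.*

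**Proof:** The upper bounds are Theorem 1 and [2, Corollary 4]. By Theorem 8 the class is not modular. If it is not nearly symmetric, it is therefore conjunctive, and Theorem 4 applies. $\square$

**Corollary 3** *Assume the Junta Hypothesis. A class closed under inserting irrelevant variables is subquadratic if and only if its functions depend on a bounded number of variables.*

**Proof:** A class of $c$-juntas is nearly symmetric. Conversely, suppose that $\mathcal F_n\subseteq\mathcal S_{n,c}$ for all $n$, and let $f\in\mathcal F_n$. The function $f'(x,x')=f(x)$ belongs to $\mathcal F_{2n}$. All points $(x,\bar x)$ lie on one slice, so $f(x)=f'(x,\bar x)$ depends on at most $c$ variables. The claim now follows from Theorem 7. $\square$

For example, conjunctions of at most $k(n)$ literals are not subquadratic for any nondecreasing unbounded function $k(n)$, however slowly it grows.

## 7 Conclusions

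We have characterized the paddable classes which can be learned efficiently from subquadratically many noisy examples. They are the nearly symmetric classes, and for these $\tilde O(n/\varepsilon)$ examples suffice. For general algorithms the characterization rests on the hardness of juntas or of sparse noisy parities. For relative error statistical queries it is unconditional.

Several questions remain. Our lower bound for modular classes uses noise rates close to $1/2$, and it would be desirable to derive it from the Junta Hypothesis at every fixed rate. We do not know whether a paddable class which is efficiently learnable with noise, but not by statistical queries, can require an exponent greater than 2. Finally, we have not determined which paddable classes can be learned efficiently with a malicious error rate that is a constant fraction of $\varepsilon$.

## A Appendix

This appendix contains the proofs of the three routine lemmas.

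### A.1 Proof of Lemmas 4 and 5

**Proof of Lemma 4:** Since Fourier coefficients are multiples of $2^{-k}$, any one of them can be determined exactly, with failure probability $\delta'$, from $O(4^k\log(1/\delta'))$ examples. Run the procedure $O(\log(k+1)/q)$ times. For each output of size at most $k$, determine the coefficients of its nonempty subsets. With probability at least $1-1/(10k)$ all these values are correct and one of them is nonzero. The variables of that subset are relevant.

Now maintain a set $V$ of variables known to be relevant, initially empty. For each assignment to $V$, the restriction of $F$ is a $k$-junta. Its examples are obtained by rejection sampling, at an expected cost of at most $2^k$ examples each, followed by redrawing the bits in $V$. The restriction is constant exactly when its coefficient on the empty set is $\pm1$. If all restrictions are constant, we have identified $F$. Otherwise we apply the previous paragraph to a nonconstant restriction and enlarge $V$. This happens at most $k$ times. With $\delta'$ suitably small, the total failure probability is below $1/3$. $\square$

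**Proof of Lemma 5:** A point and its partly redrawn copy have the same distribution. Hence the influences of a coordinate on $h$ and on $g$ differ by at most $2\Pr[h\ne g]\le\iota/10$. Estimate every influence on $h$ within $\iota/10$ by sampling, and output the coordinates whose estimate exceeds $\iota/2$. $\square$

### A.2 Proof of Lemma 8

Write a requested function as $\chi_0(x)+(-1)^\ell\chi_1(x)$, where $|\chi_1|\le1$. Its expectation is
$$\mathbf E[\chi_0(x)]+\mathbf E\Big[\chi_1(x)\prod_{i\in S}(-1)^{x_i}\Big].$$
By Parseval's identity, the second term exceeds $\tau$ in absolute value for at most $1/\tau^2$ sets $S$. The oracle answers $\mathbf E[\chi_0(x)]$ whenever this is valid, and gives the exact value otherwise.

Fix the coins of the algorithm, and consider the run in which every answer is $\mathbf E[\chi_0(x)]$. The actual run coincides with this one for all but $q/\tau^2$ sets $S$. Its output is correct for at most one set. Averaging over the coins proves the lemma. $\square$

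## References

[1] Dana Angluin and Philip Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[2] Javed Aslam and Scott Decatur. Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *Journal of Computer and System Sciences*, 56(2):191–208, 1998.

[3] Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th Annual ACM Symposium on Theory of Computing*, 1994.

[4] Avrim Blum and Pat Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97:245–271, 1997.

[5] Balder ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[6] Arkadev Chattopadhyay, Andreas Krebs, Michal Koucký, Mario Szegedy, Pascal Tesson, and Denis Thérien. Languages with bounded multiparty communication complexity. In *Proceedings of the Symposium on Theoretical Aspects of Computer Science*, 2007.

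[7] Sitan Chen, Frederic Koehler, Ankur Moitra, and Morris Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *Advances in Neural Information Processing Systems*, 2020.

[8] Víctor Dalmau. Boolean formulas are hard to learn for most gate bases. In *Proceedings of the Conference on Algorithmic Learning Theory*, 1999.

[9] Scott Decatur, Oded Goldreich, and Dana Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3):854–879, 1999.

[10] Ilias Diakonikolas, Jelena Diakonikolas, Daniel Kane, Puqian Wang, and Nikos Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.

[11] Ilias Diakonikolas, Jelena Diakonikolas, Daniel Kane, Puqian Wang, and Nikos Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438, 2023.

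[12] Vitaly Feldman, Parikshit Gopalan, Subhash Khot, and Ashok Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2):606–645, 2009.

[13] Yuval Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23(1):P1.23, 2016.

[14] Yuval Filmus and Ferdinand Ihringer. Boolean constant degree functions on the slice are juntas. *Discrete Mathematics*, 342(12), 2019. arXiv:1801.06338.

[15] Ronald Graham, Bruce Rothschild, and Joel Spencer. *Ramsey Theory*. Second edition, Wiley, 1990.

[16] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[17] Michael Kearns, Robert Schapire, and Linda Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

[18] Philip Laird. *Learning from Good and Bad Data*. Kluwer Academic Publishers, 1988.

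[19] Marston Morse and Gustav Hedlund. Symbolic dynamics. *American Journal of Mathematics*, 60(4):815–866, 1938.

[20] Elchanan Mossel, Ryan O'Donnell, and Rocco Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69(3):421–434, 2004.

[21] Hans-Ulrich Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, 1983.

[22] Robert Sloan. Types of noise in data for concept learning. In *Proceedings of the First Workshop on Computational Learning Theory*, 1988.

[23] Gregory Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[24] Leslie Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[25] Gal Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
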